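# HIGHER-ORDER EXTENSIONS OF THE MAXIMUM PRINCIPLE FOR MEASURABLE SINGULAR CONTROLS IN PROBLEMS WITH BOUNDARY CONDITIONS

Claude

*Autonomous unpublished manuscript*

We study optimal control of a nonlinear two-point boundary value problem with smooth data, a compact and possibly nonconvex control domain, and a uniquely solvable linearization. The optimal control is only measurable. For singular controls we prove a pointwise third-order necessary condition. It holds almost everywhere on the singular set, for every bundle of needle-shaped variations on which the second-order condition degenerates. A condition of arbitrary order is proved for bundles satisfying a rank condition, which is automatic when all lower orders degenerate completely. An example shows that, from the fourth order on, the condition can fail for unrestricted bundles.

**1. Introduction.** Along a singular control the Hamiltonian does not distinguish between control values, and the maximum principle has to be supplemented by a test of higher order. For free endpoint problems with a nonconvex control domain, the standard supplement is the second-order inequality of Gabasov and Kirillova [11]. Vasilieva [18, Theorem 4.7] proposed its counterpart for systems with nonlinear boundary conditions. (That statement needs a correction; see Remark 4.5.) The second-order inequality may become an equality in its turn. This note asks what optimality implies then.

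For piecewise smooth controls one can continue the Taylor expansion of the cost, as in the classical high-order theory [11, 12, 14]. For measurable controls this procedure breaks down. On an interval of length $\varepsilon$ at a Lebesgue point, the control is constant only up to an integral error $o(\varepsilon)$. The second-order term is then known only up to $o(\varepsilon^2)$, and this error hides all subsequent terms.

At the second order, measurable controls and general control domains are covered by Warga [19], Lou [16], Frankowska and Hoehener [10], and Deng and Zhang [6]. Beyond the second variation, the pointwise results known to us for nonsmooth controls concern systems affine in the control and are expressed by Lie brackets paired with the conjugate vector. They include the Legendre-type conditions of Dmitruk and Milyutin [7, 8], the high-order Goh conditions of Chittaro and Stefani [5] and of Boarotto, Monti, and Socionovo [3], and conditions for impulsive systems [2]. Bracket conditions for controls on the boundary of the domain are given in [1].

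Here the dependence on the control is arbitrary, and the variations may displace the state to first order, so that higher derivatives of the cost and of the boundary conditions enter. To each bundle of needle-shaped variations at a time $\tau$ we attach explicit numbers $P_1,P_2,P_3,\dots$, which contain no derivatives of the control. The inequality $P_1\ge0$ is the maximum principle, and $P_2\ge0$ is the second-order condition. We ask whether the first nonzero $P_k$ must be positive.

In Section 3 we prove this up to any order, at every Lebesgue point, for bundles satisfying a rank condition. In Section 4 we prove it up to order three for *all* bundles, almost everywhere on the set where the control is singular in the sense of [18]. That set may be any measurable set. We also show that three is the highest order for which the latter statement is true. In both proofs the error caused by the nonsmooth control is cancelled: by moving the switching times in Section 3, and by rearranging the values of the optimal control in Section 4.

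The data are assumed smooth in time as well as in the state. We keep the determinant condition of [18], though only along the optimal process. As in [18], and unlike in several of the works cited above, there are no terminal constraints besides the boundary conditions.

**2. Problem statement and preliminaries.** Let $T=[t_0,t_1]$ and let $U\subset\mathbb R^r$ be compact and nonempty. Consider the problem

$$J=\varphi(x(t_0),x(t_1))+\int_TF(x,u,t)\,dt\longrightarrow\min,\tag{2.1}$$

$$\dot x=f(x,u,t),\qquad \Phi(x(t_0),x(t_1))=0,\qquad u(t)\in U,\tag{2.2}$$

where $x(t)\in\mathbb R^n$ and $\Phi:\mathbb R^{2n}\to\mathbb R^n$. For an integer $m\ge2$ we suppose throughout that

1. $f$, $F$, and their partial derivatives in $(x,t)$ up to order $m$ are continuous on $\mathbb R^n\times U\times\mathbb R$;
2. $\varphi$ and $\Phi$ are of class $C^m$.

An *admissible process* $\{u,x\}$ is a solution of (2.2) with $u$ measurable. The process $\{u^*,x^*\}$ is called *optimal* if $\Delta J=J(u,x)-J(u^*,x^*)\ge0$ for all admissible processes with $\operatorname{mes}\{u\ne u^*\}$ and $\max|x-x^*|$ sufficiently small.

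Fix an optimal process. Subscripts $0$ and $1$ on $\varphi,\Phi$ denote derivatives with respect to $x(t_0)$ and $x(t_1)$ along it. Let $\dot X=f_x(x^*,u^*,t)X$, $X(t_0)=I$.

**ASSUMPTION 2.1.** $\det[\Phi_0+\Phi_1X(t_1)]\neq0$.

This is condition (4.29) of [18]. Put $H=\langle\psi,f\rangle-F$. Under Assumption 2.1 the conjugate problem

$$\dot\psi=-H_x(\psi,x^*,u^*,t),\qquad \psi(t_0)=\varphi_0+\Phi_0^{\top}\lambda,\qquad \psi(t_1)=-\varphi_1-\Phi_1^{\top}\lambda\tag{2.3}$$

determines both $\psi$ and $\lambda\in\mathbb R^n$ uniquely. We write $\Delta_vH(t)=H(\psi,x^*,v,t)-H(\psi,x^*,u^*,t)$, and similarly for other functions. As in [18], we set

$$Y(t)=X(t)[\Phi_0+\Phi_1X(t_1)]^{-1}\Phi_1X(t_1)X(t)^{-1}.$$

It is convenient to use the extended state $z=(x,y,t)\in\mathbb R^{n+2}$ and the vector fields

$$g_v(z)=\big(f(x,v,t),\,F(x,v,t),\,1\big),\qquad v\in U.$$

Then $\dot z=g_u(z)$, $y(t_0)=0$, and $J=\varphi+y(t_1)$. The optimal trajectory is denoted by $z^*$.

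**3. Optimality condition of arbitrary order.** We first express the increment of the cost through iterated integrals of the two controls being compared. We then choose the varied control so that the lower-order terms take prescribed values.

**3.1. Increment formula.** Let $\tau\in T$ and let $d=(d_x,d_y,0)$ be small. Consider (2.2) with the control $u^*$ and with a prescribed jump $z(\tau+)=z(\tau-)+d$. By Assumption 2.1 and the implicit function theorem, this problem has a unique solution near $z^*$. Denote its left value $z(\tau-)$ by $p_\tau(d)$ and its cost increment by $S_\tau(d)$. These functions are of class $C^m$ on a ball independent of $\tau$, and their derivatives are continuous in $(\tau,d)$.

Let $\delta x$ be the solution of the linearized problem with jump $d_x$. Then $\delta x(\tau-)=-Y(\tau)d_x$. Add $\langle\lambda,\Phi\rangle=0$ to the cost and integrate $\langle\psi,\dot x\rangle$ by parts on both sides of $\tau$. By (2.3),

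$$S_\tau(d)=d_y-\langle\psi(\tau),d_x\rangle-\tfrac12\langle\Psi(\tau)d_x,d_x\rangle+o(|d|^2),\tag{3.1}$$

where the symmetric matrix $\Psi(\tau)$ is defined by

$$\langle\Psi(\tau)d_x,d_x\rangle=\int_T\langle H_{xx}\delta x,\delta x\rangle\,dt-(\varphi+\langle\lambda,\Phi\rangle)''\big[(\delta x(t_0),\delta x(t_1))\big]^2.$$

Let $\mathcal V$ be the space of polynomial vector fields on $\mathbb R^{n+2}$ of degree at most $m-1$ whose last component is constant. Denote this constant by $\ell(\xi)$ for $\xi\in\mathcal V$. The Taylor polynomial $\xi_v^\tau$ of degree $m-1$ of $\zeta\mapsto g_v(z^*(\tau)+\zeta)$ belongs to $\mathcal V$ and is continuous in $(\tau,v)$. We omit $\tau$ when it is clear from the context.

In the truncated tensor algebra $\bigoplus_{k\le m}\mathcal V^{\otimes k}$, let $G$ be the exponential of the Lie algebra generated by $\mathcal V$. It is a finite-dimensional nilpotent Lie group. We write its elements as $\gamma=1+\gamma_1+\dots+\gamma_m$ and put

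$$G_0=\{\gamma\in G:\ell(\gamma_1)=0\},\qquad \gamma^{[c]}=1+\sum_kc^k\gamma_k.$$

The *Chen series* of a measurable control $q:[0,1]\to U$ is

$$C(q)=1+\sum_{k=1}^m\int_{0<s_1<\dots<s_k<1}\xi_{q(s_1)}\otimes\dots\otimes\xi_{q(s_k)}\,ds .$$

It is the value at $s=1$ of the solution of $\dot C=C\otimes\xi_{q(s)}$, $C(0)=1$. Hence it lies in $G$ and depends continuously on $q\in L^1$. Concatenation of paths corresponds to multiplication, and running a path backwards corresponds to inversion [4].

A tensor $\xi_1\otimes\dots\otimes\xi_k$ acts on functions as the differential operator $\xi_1\cdots\xi_k$. For $\gamma\in G_0$, let $a_k=\gamma_k\,\mathrm{id}$. These polynomial maps have zero last component. For small $\varepsilon$ the equation

$$d=\sum_{k=1}^m\varepsilon^ka_k\big(p_\tau(d)-z^*(\tau)\big)\tag{3.2}$$

has a unique small solution $d(\varepsilon)$, which is of class $C^m$. We define $P_k^\tau(\gamma)$ by

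$$S_\tau(d(\varepsilon))=\sum_{k=1}^m\varepsilon^kP_k^\tau(\gamma)+o(\varepsilon^m).\tag{3.3}$$

The remainder is uniform for $\tau\in T$ and bounded $\gamma$. Differentiating (3.2) at $\varepsilon=0$ shows that $P_k^\tau$ is a polynomial in $\gamma_1,\dots,\gamma_k$ with coefficients continuous in $\tau$. Moreover, $P^\tau_k(\gamma^{[c]})=c^kP^\tau_k(\gamma)$.

With all functions and derivatives evaluated at zero, the first three polynomials are

$$P_1=S'd_1,\qquad P_2=S'd_2+\tfrac12S''(d_1,d_1),\qquad P_3=S'd_3+S''(d_1,d_2)+\tfrac16S'''(d_1,d_1,d_1),\tag{3.4}$$

where

$$\begin{gathered}d_1=a_1,\qquad d_2=a_2+a_1'p'd_1,\\ d_3=a_3+a_2'p'd_1+a_1'\big(p'd_2+\tfrac12p''(d_1,d_1)\big)+\tfrac12a_1''(p'd_1,p'd_1).\end{gathered}\tag{3.5}$$

**LEMMA 3.1.** *Let a control $u$ coincide with $u^*$ outside $[\tau,\tau+\varepsilon]\subset T$. Put $u_\varepsilon(s)=u(\tau+\varepsilon s)$ and $u^*_\varepsilon(s)=u^*(\tau+\varepsilon s)$. For small $\varepsilon$ there is an admissible process $\{u,x\}$ with $\max|x-x^*|=O(\varepsilon)$ and*

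$$\Delta J=\sum_{k=1}^m\varepsilon^kP^\tau_k\big(C(u_\varepsilon)C(u^*_\varepsilon)^{-1}\big)+o(\varepsilon^m).\tag{3.6}$$

*The estimates are uniform in $\tau$ and $u$.*

**PROOF.** Let $\theta$ be the map obtained by following $g_u$ from $\tau$ to $\tau+\varepsilon$ and then $g_{u^*}$ back to $\tau$. Near $z^*(\tau)$, the map $\theta-\mathrm{id}$ is $O(\varepsilon)$ in the $C^1$ norm and has zero last component. Hence $d\mapsto\theta(p_\tau(d))-p_\tau(d)$ is a contraction of a small ball, with a fixed point $\hat d=O(\varepsilon)$.

Follow the solution with jump $\hat d$ until time $\tau-$, and then apply $u$ without jumping. At time $\tau+\varepsilon$ this trajectory rejoins the solution with the jump. It is therefore admissible, and $\Delta J=S_\tau(\hat d)$.

For $|\zeta|=O(\varepsilon)$, replacing each $g_v$ by its Taylor polynomial changes $\theta(z^*(\tau)+\zeta)$ by $O(\varepsilon^{m+1})$, by Gronwall's inequality. Iterating the integral equation of the polynomial system $m$ times gives

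$$\theta(z^*(\tau)+\zeta)=z^*(\tau)+\zeta+\sum_{k=1}^m\varepsilon^ka_k(\zeta)+O(\varepsilon^{m+1}),$$

where the $a_k$ correspond to $\gamma=C(u_\varepsilon)C(u^*_\varepsilon)^{-1}$. Thus $\hat d$ satisfies (3.2) up to $O(\varepsilon^{m+1})$. The right-hand side of (3.2) is also a contraction, so $\hat d=d(\varepsilon)+O(\varepsilon^{m+1})$. Now (3.3) applies. □

**3.2. Bundles of needle-shaped variations.** A *bundle* $b=(v_1,\dots,v_\nu;s_1,\dots,s_\nu)$ is the control on $[0,1]$ that takes the values $v_i\in U$ on consecutive intervals of lengths $s_i\ge0$, where $\sum s_i=1$. With $w=u^*(\tau)$, put

$$P_k(\tau;b)=P^\tau_k\big(e^{s_1\xi_{v_1}}\cdots e^{s_\nu\xi_{v_\nu}}e^{-\xi_w}\big).\tag{3.7}$$

By the proof of Lemma 3.1, these numbers are the expansion coefficients of the cost caused by inserting the following map at time $\tau$: the flow of $b$, compressed to duration $\varepsilon$, followed by the backward flow of $g_w$ for time $\varepsilon$. In particular they do not depend on $m\geq k$.

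By (3.1), $P_1(\tau;b)=-\sum s_i\Delta_{v_i}H(\tau)$. For a single needle $v$, formulas (3.4)–(3.5) apply with

$$a_k=\sum_{i+j=k}\frac{(-1)^j}{i!\,j!}\,\xi_v^{\,i}\xi_w^{\,j}\,\mathrm{id}.\tag{3.8}$$

We say that $b$ *passes the test of order $m$ at $\tau$* if the first nonzero number among $P_1(\tau;b),\dots,P_m(\tau;b)$, when there is one, is positive. If $u^*$ is constant near $\tau$, every bundle passes, by Lemma 3.1. In general $C(u^*_\varepsilon)\neq e^{\xi_w}$, and we need some freedom in the bundle to absorb the difference.

Fix $\tau$. Let $\mathfrak k$ be the Lie algebra generated in the tensor algebra by the $\xi_v$, $v\in U$, and let $K=\exp\mathfrak k$. Choose continuous maps $\kappa_i:U\to U$ with $\kappa_i(w)=v_i$. On its $i$th piece the variation will replace $u^*(t)$ by $\kappa_i(u^*(t))$. Constant maps give the usual needles, while other choices allow one, for example, to leave some components of $u^*$ unchanged.

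Let $\mathfrak n$ be the ideal of $\mathfrak k$ generated by all $\xi_{\kappa_i(v)}-\xi_v$, $v\in U$, and let $N=\exp\mathfrak n\subset G_0$. For a control $q$ on $[0,1]$, let $q^s$ be equal to $\kappa_i(q)$ on the $i$th interval of the partition $s=(s_1,\dots,s_\nu)$. The paths $\xi_{q^s}$ and $\xi_q$ agree modulo $\mathfrak n$, so their Chen series have the same image in $K/N$. Thus

$$\gamma(s,q):=C(q^s)C(q)^{-1}\in N.\tag{3.9}$$

For $\gamma\in N$, let $\iota(\gamma)$ be the function

$$N\ni\eta\longmapsto\big(P_1(\gamma\eta),\dots,P_{m-1}(\gamma\eta)\big).$$

Since the $P_k$ are polynomials, these functions span a finite-dimensional space $\mathcal P$, and $\iota:N\to\mathcal P$ is a polynomial map. Let $\rho$ be the rank of its differential at the identity.

**DEFINITION 3.2.** A bundle with all $s_i>0$ is *$m$-regular at $\tau$* if, for some choice of the $\kappa_i$, the map $s\mapsto\iota(\gamma(s,w))$, defined on the simplex $\sum s_i=1$, has rank $\rho$ at the given $s$.

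The number $\rho$ is a version of the Lie rank in realization theory [9]. Correcting controls by a maximal-rank argument is familiar from local controllability [17], and such an argument also appears in [5]. Here it is used to cancel the oscillation of $u^*$.

**LEMMA 3.3.** *Let $\tau<t_1$ be a Lebesgue point of $u^*$, and let $b$ be $m$-regular at $\tau$. For small $\varepsilon$ there is an admissible process with $u=u^*$ outside $[\tau,\tau+\varepsilon]$, $\max|x-x^*|=O(\varepsilon)$, and*

$$\Delta J=\sum_{k=1}^m\varepsilon^kP_k(\tau;b)+o(\varepsilon^m).$$

**PROOF.** For $\gamma,\gamma',\eta\in N$ we have $\iota(\gamma\gamma')(\eta)=\iota(\gamma)(\gamma'\eta)$. So right translation by $\gamma'$ corresponds under $\iota$ to an invertible linear map of $\mathcal P$. Consequently $\iota$ has rank $\rho$ everywhere.

Let $s^0$ be the vector of lengths of $b$. By the constant rank theorem, $\iota$ maps a neighborhood $\mathcal O\subset N$ of $\gamma(s^0,w)$ onto a $\rho$-dimensional submanifold $\mathcal M$ of $\mathcal P$. By regularity, there is a $\rho$-dimensional affine slice of the simplex through $s^0$ on which $\Lambda(s)=\iota(\gamma(s,w))$ is a local diffeomorphism into $\mathcal M$. Let $B$ be a small closed ball about $s^0$ in this slice. If $\rho=0$, then $B=\{s^0\}$.

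Since $\tau$ is a Lebesgue point, $u^*_\varepsilon\to w$ in $L^1$. Hence the continuous maps $s\mapsto\gamma(s,u^*_\varepsilon)$ converge uniformly to $\gamma(s,w)$. By (3.9), they map $B$ into $\mathcal O$ for small $\varepsilon$. Therefore

$$R_\varepsilon(s)=\Lambda^{-1}\big(\iota(\gamma(s,u^*_\varepsilon))\big)$$

is defined on $B$ and converges uniformly to the identity. Brouwer's theorem, applied to $s\mapsto s^0+s-R_\varepsilon(s)$, gives points $s^\varepsilon\to s^0$ with $R_\varepsilon(s^\varepsilon)=s^0$. Thus $\iota(\gamma(s^\varepsilon,u^*_\varepsilon))=\iota(\gamma(s^0,w))$. Evaluating these functions at $\eta=1$, we obtain the exact equalities

$$P_k\big(\gamma(s^\varepsilon,u^*_\varepsilon)\big)=P_k(\tau;b),\qquad k<m.$$

For $k=m$ the same equality holds up to $o(1)$, by continuity. It remains to apply Lemma 3.1 with $u_\varepsilon=(u^*_\varepsilon)^{s^\varepsilon}$. □

**THEOREM 3.4** (condition of order $m$). *Let $\{u^*,x^*\}$ be optimal, let hypotheses 1–2 and Assumption 2.1 hold, and let $\tau<t_1$ be a Lebesgue point of $u^*$.*

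1. *Every bundle that is $m$-regular at $\tau$ passes the test of order $m$. In particular, $P_1(\tau;b)=\dots=P_{m-1}(\tau;b)=0$ implies $P_m(\tau;b)\ge0$ for such a bundle.*
2. *If $P_1(\tau;\cdot),\dots,P_{m-1}(\tau;\cdot)$ vanish on all bundles, then every bundle with positive lengths is $m$-regular, and $P_m(\tau;b)\ge0$ for all bundles $b$.*

**PROOF.** The first statement follows from Lemma 3.3 and optimality.

For the second we use the accessibility theorem [13]: if a family of smooth vector fields generates a Lie algebra of full rank, then the set reachable from a point by their forward flows has nonempty interior. Apply it to the left-invariant fields $\xi_v$ on $K$. The products $e^{s_1\xi_{v_1}}\cdots e^{s_\nu\xi_{v_\nu}}$ with $s_i\ge0$ form a set with nonempty interior in $K$. This set is invariant under the dilations $\gamma\mapsto\gamma^{[c]}$, $c>0$, and $\ell(\gamma_1)=\sum s_i$ on it. Hence the products with $\sum s_i=1$ cover a nonempty open subset of $\{\gamma\in K:\ell(\gamma_1)=1\}$.

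The arguments in (3.7) therefore cover a nonempty open subset of $K\cap G_0$, which is a vector space in exponential coordinates. So $P_1,\dots,P_{m-1}$ vanish on all of $K\cap G_0$, which contains $N$. Thus $\rho=0$ and the rank condition is automatic. Pieces of zero length can be deleted from any bundle. □

**4. Third-order optimality condition.** The rank condition can exclude natural variations. For instance, a single needle has no switching times to adjust, so it is regular only if $\rho=0$. We now remove the rank condition at order three.

In Sections 4.1 and 4.2 we take $m=3$. Let $W\subset U$ be compact and $\Omega\subset T$ measurable. We call $u^*$ *singular on $\Omega$ with respect to $W$* if

$$u^*(t)\in W,\qquad \Delta_vH(t)=0\quad\text{for all }v\in W,\ t\in\Omega.\tag{4.1}$$

The definition in [18] is the case $W=U$. We assume (4.1), and we assume nothing about $u^*$ outside $\Omega$.

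**4.1. The second-order term.** For $\xi,\xi'\in\mathcal V$ put $\omega^\tau(\xi,\xi')=S_\tau'(0)\,[\xi,\xi'](0)$, where the bracket is that of vector fields. For $\ell(\xi)=0$ put

$$Q^\tau(\xi)=S'\,D\xi(0)\big(\tfrac12I+p'\big)\xi(0)+\tfrac12S''\big(\xi(0),\xi(0)\big).$$

**LEMMA 4.1.** *For $\gamma',\gamma''\in G_0$,*

$$P_2(\gamma'\gamma'')=P_2(\gamma')+P_2(\gamma'')+O(|\gamma_1'|\,|\gamma_1''|).\tag{4.2}$$

*If $\gamma=C(q)C(\tilde q)^{-1}$, then*

$$P_2(\gamma)=Q(\gamma_1)+\frac12\int_0^1\omega\Big(\int_0^s(\xi_{q(r)}+\xi_{\tilde q(r)})\,dr,\ \xi_{q(s)}-\xi_{\tilde q(s)}\Big)ds.\tag{4.3}$$

**PROOF.** We have $\gamma_2=\frac12\gamma_1\otimes\gamma_1+(\log\gamma)_2$. By (3.4)–(3.5),

$$P_2(\gamma)=Q(\gamma_1)+S'\big((\log\gamma)_2\,\mathrm{id}\big)(0).$$

Now (4.2) follows from $(\log\gamma'\gamma'')_2=(\log\gamma')_2+(\log\gamma'')_2+\frac12[\gamma'_1,\gamma''_1]$. Let $R$ and $\tilde R$ be the primitives of $\xi_q$ and $\xi_{\tilde q}$ that vanish at zero. The same identity gives

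$$(\log\gamma)_2=\frac12\int_0^1\big([R,\xi_q]-[\tilde R,\xi_{\tilde q}]\big)ds-\frac12[R(1),\tilde R(1)]=\frac12\int_0^1[R+\tilde R,\ \xi_q-\xi_{\tilde q}]\,ds,$$

which proves (4.3). □

Next we record what singularity implies for $\omega$. Put $\pi(t)=(-\psi(t),1,0)$ and

$$h_{v,v'}(t)=\big\langle\pi(t),(g_v-g_{v'})(z^*(t))\big\rangle=\Delta_{v'}H(t)-\Delta_vH(t),$$

$$\beta_{v,v'}(t,w)=\big\langle\pi(t),[g_w,g_v-g_{v'}](z^*(t))\big\rangle=\omega^t(\xi^t_w,\xi^t_v-\xi^t_{v'}).$$

By (2.3), $\dot h_{v,v'}(t)=\beta_{v,v'}(t,u^*(t))$ almost everywhere. The derivative of a Lipschitz function vanishes almost everywhere on its zero set. Use this for a countable dense set of pairs in $W\times W$ and pass to the limit. After removing a null set from $\Omega$, we have

$$\beta_{v,v'}(t,u^*(t))=0\qquad\text{for all }t\in\Omega,\ v,v'\in W.\tag{4.4}$$

The functions $\pi$ and $z^*$ are Lipschitz, and $v\mapsto g_v$ is uniformly continuous in the $C^2$ norm on compact sets. Hence

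$$|\beta_{v,v'}(t,w)-\beta_{v,v'}(t',w)|\le L(v,v')\,|t-t'|\qquad\text{for all }w\in U,\tag{4.5}$$

where $L$ is bounded and $L(v,v')\to0$ as $|v-v'|\to0$.

**4.2. Rearrangement and needle-shaped variation.** We want to make $u^*$ constant on a fixed fraction of a short interval, and to restore its average on the rest of the interval using only values that $u^*$ already takes there. The next lemma finds intervals on which this is possible. Its logarithmic determinant argument is an $L^1$ analogue of a device used in least squares estimation [15].

**LEMMA 4.2.** *Let $A\subset\mathbb R$ be compact, $\tau$ a density point of $A$, and $\chi:A\to\mathbb R^D$ continuous. Put $M=3D+1$. There are points $\sigma\in A$, $\sigma<\tau$, arbitrarily close to $\tau$, and measurable functions $\alpha$ on $A\cap[\sigma,\tau]$ such that, with $\delta=\tau-\sigma$,*

$$|\alpha|\le\frac M\delta,\qquad \Big|\chi(\sigma)-\int_{A\cap[\sigma,\tau]}\alpha(t)\chi(t)\,dt\Big|\le DM\delta^2.$$

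**PROOF.** For $\sigma<\tau$, let $\mu_\sigma$ be the image under $\chi$ of Lebesgue measure on $A\cap[\sigma,\tau]$, plus a mass $(\tau-\sigma)^3$ at each of the $D$ standard basis vectors. Put

$$V(\sigma)=\int|\det(y_1,\dots,y_D)|\,d\mu_\sigma^{\otimes D},\qquad E_\sigma(y)=D\int|\det(y,y_2,\dots,y_D)|\,d\mu_\sigma^{\otimes(D-1)}.$$

The function $V$ is locally Lipschitz and nonincreasing, and $V(\sigma)\ge(\tau-\sigma)^{3D}$. Expanding the product measure gives

$$V(\sigma-h)-V(\sigma)\ge\int_{A\cap[\sigma-h,\sigma]}E_\sigma(\chi(t))\,dt,\qquad h>0.$$

So $-V'(\sigma)\ge E_\sigma(\chi(\sigma))$ for almost all $\sigma\in A$, $\sigma<\tau$. For any fixed $\delta_0>0$ it follows that, as $\delta\to0$,

$$\int_{A\cap[\tau-\delta_0,\tau-\delta]}\frac{E_\sigma(\chi(\sigma))}{V(\sigma)}\,d\sigma\le\log\frac{V(\tau-\delta_0)}{V(\tau-\delta)}\le3D\log\frac1\delta+O(1).$$

Since $\tau$ is a density point, integration by parts shows that the integral of $(\tau-\sigma)^{-1}$ over the same set is $(1+o(1))\log(1/\delta)$. As $M>3D$, there is a point $\sigma\in A\cap[\tau-\delta_0,\tau)$ with

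$$E_\sigma(\chi(\sigma))\le\frac{M}{\tau-\sigma}\,V(\sigma).\tag{4.6}$$

For this $\sigma$ and $y=\chi(\sigma)$, take Cramer's identity

$$\det(y_1,\dots,y_D)\,y=\sum_{i=1}^D\det(y_1,\dots,y_{i-1},y,y_{i+1},\dots,y_D)\,y_i .$$

Multiply it by the sign of $\det(y_1,\dots,y_D)$ and integrate with respect to $\mu_\sigma^{\otimes D}$. By symmetry, the $D$ terms on the right have equal integrals. We obtain $V(\sigma)y=\int a(y_1)\,y_1\,d\mu_\sigma(y_1)$ for a measurable function $a$ with $|a|\le E_\sigma(y)$.

Put $\alpha(t)=a(\chi(t))/V(\sigma)$. By (4.6), $|\alpha|\le M/\delta$, and the added masses contribute to $y$ a vector of norm at most $D(M/\delta)\delta^3$. □

**LEMMA 4.3.** *Let $A\subset\Omega$ be a compact set of positive measure such that $u^*|_A$ is continuous, and let $\nu\ge1$. There are $\sigma_j\in A$ and positive $\varepsilon_j\to0$ with the following property. For any bundles $b_j$ with $\nu$ pieces and values in $W$, there are admissible processes with $\operatorname{mes}\{u\ne u^*\}+\max|x-x^*|=O(\varepsilon_j)$ and*

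$$\Delta J=\varepsilon_j^2P_2(\sigma_j;b_j)+\varepsilon_j^3P_3(\sigma_j;b_j)+o(\varepsilon_j^3).\tag{4.7}$$

**PROOF.** Fix a density point $\tau$ of $A$. Let $\Gamma(v)$ be the vector of all derivatives of $g_v$ of orders $0$ to $3$ at $z^*(\tau)$. One of its coordinates is identically $1$. Lemma 4.2, applied to $\chi(t)=\Gamma(u^*(t))$, gives a sequence $\sigma_j\to\tau$. We drop the index $j$ and write

$$\delta=\tau-\sigma,\qquad c=\frac1{2M},\qquad \varepsilon=c\delta,\qquad w=u^*(\sigma),\qquad A'=A\cap[\sigma,\tau].$$

Then

$$\operatorname{mes}([\sigma,\tau]\setminus A)=o(\delta),\qquad \operatorname{diam}u^*(A')=o(1).\tag{4.8}$$

All Taylor polynomials, Chen series, and coefficients below are taken at the base point $\sigma$.

*Step 1. The rearranged control.* Let $A_1$ be the initial part of $A'$ of measure $\varepsilon$, and let $A_2=A'\setminus A_1$. The weight $1-\varepsilon\alpha$ is at least $1/2$, and

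$$\int_{A'}(1-\varepsilon\alpha)\chi\,dt=\int_{A'}\chi\,dt-\varepsilon\chi(\sigma)+O(\delta^3).$$

The constant coordinate of this equality says that the total weight is $\operatorname{mes}A_2+O(\delta^3)$. So the weighted mean $\bar\chi$ of $\chi$ satisfies

$$\varepsilon\chi(\sigma)+(\operatorname{mes}A_2)\,\bar\chi=\int_{A'}\chi\,dt+O(\delta^3).\tag{4.9}$$

This mean lies in the convex hull of the compact set $\chi(A')$. It is therefore a finite convex combination of vectors $\chi(r_i)$ with $r_i\in A'$.

Partition $A_2$ in the corresponding proportions, and set $\tilde u=u^*(r_i)$ on the $i$th part. Set $\tilde u=w$ on $A_1$ and $\tilde u=u^*$ outside $A'$. By (4.9),

$$\int_\sigma^\tau\big(\Gamma(\tilde u)-\Gamma(u^*)\big)dt=O(\delta^3).$$

The coefficients of $\xi^\sigma_v$ are given by the derivatives of $g_v$ of order at most two at $z^*(\sigma)$. Expanding them about $z^*(\tau)$ shows that $\xi_v^\sigma=\mathcal L_\sigma\Gamma(v)+o(\delta)$ uniformly in $v$, where the $\mathcal L_\sigma$ are uniformly bounded linear maps. Hence

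$$\frac1\delta\int_\sigma^\tau(\xi_{\tilde u}-\xi_{u^*})\,dt=o(\delta).\tag{4.10}$$

*Step 2. Insertion of the bundle.* Put $u(t)=b\big(\operatorname{mes}(A\cap[\sigma,t])/\varepsilon\big)$ on $A_1$ and $u=\tilde u$ elsewhere. Rescale $[\sigma,\tau]$ to $[0,1]$, keeping the names of the controls, and let

$$\gamma'=C(u)C(\tilde u)^{-1},\qquad \gamma''=C(\tilde u)C(u^*)^{-1},\qquad \gamma=\gamma'\gamma''.$$

Lemma 3.1 gives an admissible process with

$$\Delta J=\delta P_1(\gamma)+\delta^2P_2(\gamma)+\delta^3P_3(\gamma)+o(\delta^3).\tag{4.11}$$

The controls $u$ and $u^*$ differ only on $A'$, where both take values in $W$. Since $\sigma\in\Omega$, we have $P_1(\gamma)=0$.

By (4.8), the rescaled $u^*$ is within $o(1)$ in $L^1$ of the constant $w$. The rescaled $u$ is within $o(1)$ of the control that equals the compressed bundle on $[0,c]$ and $w$ on $[c,1]$. Therefore $\gamma=(C(b)e^{-\xi_w})^{[c]}+o(1)$, and

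$$P_3(\gamma)=c^3P_3(\sigma;b)+o(1).\tag{4.12}$$

*Step 3. The second-order term.* By (4.10), $\gamma''_1=o(\delta)$. So (4.2) gives

$$P_2(\gamma)=P_2(\gamma')+P_2(\gamma'')+o(\delta).$$

Let $t\in A'$ and $v,v'\in W$. From (4.4) and (4.5),

$$|\omega(\xi_{u^*(t)},\xi_v-\xi_{v'})|=|\beta_{v,v'}(\sigma,u^*(t))|\le L(v,v')\,\delta.\tag{4.13}$$

Next, $h_{v,v'}$ vanishes at $\sigma$ and at $t$, and its derivative vanishes almost everywhere on $A$. Hence $\int_{[\sigma,t]\setminus A}\beta_{v,v'}(r,u^*(r))\,dr=0$. Together with (4.5) and (4.8), this yields

$$\Big|\frac1\delta\int_{[\sigma,t]\setminus A}\omega(\xi_{u^*(r)},\xi_v-\xi_{v'})\,dr\Big|\le L(v,v')\operatorname{mes}([\sigma,\tau]\setminus A)=o(\delta),\tag{4.14}$$

uniformly in $t$, $v$, and $v'$.

Apply (4.3) to $\gamma''$. The term $Q(\gamma''_1)$ is $o(\delta^2)$. The outer integrand vanishes outside $A'$. On $A'$ its second argument is $\xi_v-\xi_{v'}$ with $v,v'\in u^*(A')$, so that $L(v,v')=o(1)$ uniformly. Split the inner integral into its parts inside and outside $A$. Inside $A$, both controls take values in $u^*(A')$, and (4.13) applies. Outside $A$, both controls equal $u^*$, and (4.14) applies. Thus $P_2(\gamma'')=o(\delta)$.

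Now apply (4.3) to $\gamma'$. The outer integrand vanishes outside $A_1$. By (4.14), deleting the complement of $A$ from the inner integral changes the result by $o(\delta)$. In what remains, make the substitution $t\mapsto\operatorname{mes}(A\cap[\sigma,t])/\varepsilon$ on $A_1$. It turns the expression into $c^2$ times the right-hand side of (4.3) for the pair $q=b$, $\tilde q\equiv w$. Thus $P_2(\gamma')=c^2P_2(\sigma;b)+o(\delta)$.

Substituting these estimates and (4.12) into (4.11) proves (4.7). □

**4.3. Extension of the maximum principle.** Formula (4.7) has the accuracy needed to read off the third-order term.

**THEOREM 4.4** (third-order extension of the maximum principle). *Let $\{u^*,x^*\}$ be optimal, and let hypotheses 1–2 with $m=3$ and Assumption 2.1 hold. Suppose that $u^*$ is singular on a measurable set $\Omega$ with respect to a compact set $W\subset U$. Then for almost all $\tau\in\Omega$, simultaneously for all bundles $b$ with values in $W$,*

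1. *$P_2(\tau;b)\ge0$;*
2. *if $P_2(\tau;b)=0$, then $P_3(\tau;b)\ge0$.*

*In particular, for almost all $\tau\in\Omega$ and all $v\in W$,*

$$\big\langle\Delta_vH_x,\,[I-2Y(\tau)]\Delta_vf\big\rangle+\big\langle\Psi(\tau)\Delta_vf,\Delta_vf\big\rangle\le0,\tag{4.15}$$

*and whenever equality holds, the number $P_3$ given by (3.4), (3.5), and (3.8) is nonnegative.*

**PROOF.** For positive integers $\nu$ and $l$, let $B_{\nu,l}$ consist of those $\tau\in\Omega$ for which some bundle with $\nu$ pieces and values in $W$ satisfies

$$P_2(\tau;b)\le-1/l,\qquad\text{or}\qquad P_2(\tau;b)\le0\ \text{ and }\ P_3(\tau;b)\le-1/l.\tag{4.16}$$

Such bundles form a compact family, and (3.7) is continuous in $(\tau,w,b)$. So $B_{\nu,l}$ is the preimage in $\Omega$ of a closed set under $\tau\mapsto(\tau,u^*(\tau))$, and it is measurable.

Suppose that $B_{\nu,l}$ has positive measure. By Lusin's theorem it contains a set $A$ as in Lemma 4.3. At each $\sigma_j$ choose a bundle $b_j$ satisfying (4.16). Since $P_3$ is bounded, (4.7) gives $\Delta J<0$ for large $j$, contrary to optimality. Hence every $B_{\nu,l}$ is a null set. Outside their union, statements 1 and 2 hold.

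For a single needle $v$, the integrand in (4.3) is $2s\,\omega(\xi_w,\xi_v-\xi_w)$, which vanishes by (4.4). So $P_2(\tau;v)=Q(\xi_v-\xi_w)$. The $x$-component of $p'd$ is $-Y(\tau)d_x$. By (3.1), the left-hand side of (4.15) therefore equals $-2P_2(\tau;v)$. □

**REMARK 4.5.** If $x(t_0)$ is prescribed, then $Y=0$ and (4.15) is the known inequality of [11, 16]. For general boundary conditions, (4.15) is the corrected form of inequality (4.48) in [18], which is asserted there for *all* $\lambda\ne0$.

That assertion fails for $T=[0,1]$, $\dot x=u$, $|u|\le1/2$, $\Phi=x(0)+x(1)+x(0)^2$, and $J\equiv0$. The process $u^*=x^*=0$ is optimal. The equations of [18] give $Y=1/2$ and a conjugate matrix equal to $\lambda$, so that (4.48) reads $\lambda v^2/2\le0$. This is false for $\lambda>0$ and $v\neq0$. The vector $\lambda$ has to be the one determined by (2.3).

**REMARK 4.6.** If $\sum s_i\xi_{v_i}=\xi_w$, then $a_1\equiv0$, and $P_2=S'a_2$ and $P_3=S'a_3$ are Lie brackets paired with the conjugate vector. Variations of this type underlie the bracket conditions mentioned in the introduction. Statement 2 of Theorem 4.4 does not require this balance. It applies, for example, when $\xi_w$ is an extreme point of the convex hull of the $\xi_v$, where no nontrivial balanced bundle exists.

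We finish with two examples. The first shows that the restrictions in both theorems cannot be omitted.

**EXAMPLE 4.7.** Let $T=[0,1]$, $U=[0,1]\times\{0,1\}$, and, for an integer $k\ge0$,

$$\dot x_1=(1-u_2)(u_1-t)^2,\qquad \dot x_2=u_2,\qquad x(0)=0,\qquad J=x_1(1)\,x_2(1)^k .$$

Since $J\ge0$, the control $u^*(t)=(t,0)$ with $x^*=0$ is optimal.

Take the single needle $v=(0,1)$. The flow of $g_v$ for time $\varepsilon$, followed by the backward flow of $g_{u^*(\tau)}$, shifts $x$ by $(-\varepsilon^3/3,\varepsilon)$. The resulting cost is $-\varepsilon^{k+3}/3$. So, at every $\tau$,

$$P_1=\dots=P_{k+2}=0,\qquad P_{k+3}=-\tfrac13 .$$

For $k\ge1$ we have $\psi=0$, and $u^*$ is singular on $T$ with respect to $U$. Thus Theorem 4.4 has no analogue for all bundles at any order $m\ge4$, and regularity cannot be dropped from Theorem 3.4(1).

For $k=0$ we still have $\Delta_vH\equiv0$ for this $v$, but the third-order test fails. Thus the inclusion $u^*(t)\in W$ cannot be dropped from (4.1).

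**EXAMPLE 4.8.** Let $T=[0,1]$, $U=(\{0\}\times[-1,1])\cup\{(1,0)\}$, $m\ge3$, and $a\in\mathbb R$. Consider

$$\dot x_1=u_1,\qquad \dot x_2=u_2,\qquad \dot x_3=(1+au_1)x_1^2,\qquad x_1(0)+x_1(1)=x_2(0)=x_3(0)=0,$$

$$J=x_2(1)^2+\big(2x_1(1)\big)^{m-3}\big(x_1(1)^2-x_3(1)\big).$$

Put $e(t)=\int_0^tu_1\,dr$ and $\mu=e(1)$. Then $x_1=e-\mu/2$, and

$$J=\Big(\int_0^1u_2\,dt\Big)^2+\mu^{m-3}\Big(\int_0^1e(\mu-e)\,dt-\frac{a\mu^3}{12}\Big).\tag{4.17}$$

Take the candidate $u^*=(0,u_2^*)$, where $u_2^*$ is any measurable function with zero mean and $|u_2^*|<1$. Assumption 2.1 holds, and $u^*$ is singular on $T$ with respect to $U$. The part of (4.17) that is quadratic in the control is nonnegative and does not involve $a$.

Let $w_2=u_2^*(\tau)$. For a bundle $b=(b_1,b_2)$ we have $P_2=(\int_0^1b_2\,ds-w_2)^2$, while $P_m$ is the second term of (4.17) evaluated at $u_1=b_1$. The other coefficients vanish. As in the proof of Theorem 3.4, it follows that on $K\cap G_0$ the polynomial $P_2(\gamma)$ is the square of the $x_2$-component of $\gamma_1$, and that the remaining $P_k$ with $k<m$ vanish. For constant maps $\kappa_i$ we thus have $\rho=1$.

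Take the bundle with values $(1,0)$, $(0,1)$, $(0,-1)$ and positive lengths satisfying $s_2-s_3=w_2$. It is $m$-regular, because $s_2-s_3$ has nonzero differential on the simplex. For this bundle,

$$P_1=\dots=P_{m-1}=0,\qquad P_m=\frac{2-a}{12}\,s_1^m .$$

Theorem 3.4 therefore rejects $u^*$ when $a>2$, however irregular $u_2^*$ may be. For $m=3$, so does Theorem 4.4. The threshold is exact: since $\int_0^1e(\mu-e)\,dt\ge\int_0^1e(\mu-e)u_1\,dt=\mu^3/6$, the control $u^*$ is optimal for $a\le2$.
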